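# A Short Proof of the Exponent Inner Bound for Sender-Excited Secret Key Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chou, Tan and Draper gave an inner bound on the region of key rates, reliability exponents and secrecy exponents for the finite-alphabet sender-excited model without input cost. We give a short, self-contained proof of the whole bound. Their region leaves the rates of private randomness and public discussion free. Raising both rates by the same amount lets the sender publish her entire observation under a pad indexed by her message. Both exponents then follow from one averaging identity, with no random binning, and the key is exactly uniform.

We also examine the stronger demand that the two rates be prescribed in advance. An example shows that deterministic encoders cannot always attain the stated secrecy exponent under this demand. When that exponent is positive, at least half of it is attained at the prescribed rates, together with the full reliability exponent. All of it is attained if the key and public rates sum to at least the logarithm of the size of the sender's observation alphabet.

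## I. Introduction

In secret key agreement [2], [3], two parties use correlated observations and a public channel to produce a key that an eavesdropper cannot learn. In the *sender-excited* model of Chou, Tan and Draper [1], Alice drives a broadcast channel with an input selected by a private random message. She receives one output herself, while Bob and Eve receive the other two.

The main theorem of [1], Theorem 4 there, gives achievable exponents for the probability of key disagreement and for the information leaked to Eve. Its formulas mix channel coding terms with source coding terms, and its proof combines the techniques of both subjects. We show that the two formulas which determine the bound are the exponents of an ordinary wiretap code.

### A. Related Work

The proof in [1] extends that of [4], where the excitation is deterministic. It uses a random codebook and two random binning functions. Reliability is treated through three error events, and secrecy through a Rényi entropy collision estimate in the style of Hayashi [5]. We know of no other proof of the theorem.

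Our tools are classical. Adding an observation to a codeword and publishing the sum, so as to create a wiretap channel, is Maurer's device [2]. Hayashi [5, Sec. VI] used it to obtain exponents for sources without excitation, and this is the closest precedent for our argument. The error estimate is Gallager's [6, Sec. 5.6]. The Jensen step in the leakage estimate appears in Hou and Kramer [7, Eq. (9)]. Derivations of Hayashi's wiretap exponent without hashing are given in [8]–[10]. We reprove every estimate that we use.

### B. Main Contributions: A Reduction and the Role of the Rates

The main contribution is the observation that Maurer's device loses nothing in the inner bound of [1]. The two decisive exponents depend on the private and public rates only through their difference, so the public message may be made long enough to hold Alice's whole observation. This removes both binning functions, two of the three error events and the collision estimate. The complete proof is the paragraph after Proposition 2 together with Section V.

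The proof in [1] also asserts something that the theorem does not state, namely that the exponents are attained without changing the two rates. For deterministic encoders, which include the codes constructed in [1], this assertion is false in general (Proposition 4). Proposition 3 gives a valid replacement. Neither proposition is needed for the theorem.

### C. Paper Organization

Section II recalls the model, and Section III states the results. Section IV contains the example. Sections V and VI prove Propositions 2 and 3, respectively.

### D. Notation

Logarithms are binary, $[1:2^a]\triangleq\{1,\dots,2^{\lceil a\rceil}\}$, and $c(\alpha)\triangleq\alpha^{-1}\log e$. Bold letters denote sequences of length $n$. The letter $p$ denotes the marginals and conditionals of $p(s)p(x,y,z|s)$ and, with bold arguments, their $n$-fold products. The law induced by a particular code $\mathcal C$ is $P_{\mathcal C}$. Terms of probability zero are omitted from expectations. Numbered references to [1] follow its arXiv version.

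## II. Problem Setup

### A. The Protocol

Fix a memoryless channel $p(x,y,z|s)$ on finite alphabets $\mathcal S,\mathcal X,\mathcal Y,\mathcal Z$. A $(2^{nR_M},2^{nR_\Phi},n)$ *code* operates in three steps.

1. Alice draws $M$ uniformly from $[1:2^{nR_M}]$, and an encoder $f$, which may be randomized, sends $\mathbf S=f(M)$. Alice, Bob and Eve observe $\mathbf X$, $\mathbf Y$ and $\mathbf Z$, respectively.
2. Alice announces $\Phi=\phi(M,\mathbf X)\in[1:2^{nR_\Phi}]$.
3. Alice computes a key $K_{\rm A}$ from $(M,\mathbf X)$, and Bob computes a key $K_{\rm B}$ from $(\mathbf Y,\Phi)$.

As in the exponent results of [1], there is no input cost constraint.

### B. Definitions

**Definition 1** ([1, Defs. 3 and 4]). A sequence of $(2^{nR_M},2^{nR_\Phi},n)$ codes *achieves* $(R_{\rm SK},E,F)\in\mathbb R_+^3$ if

$$
\begin{aligned}
\liminf_{n\to\infty}\ \tfrac1n H(K_{\rm A})&\ge R_{\rm SK},\\
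\liminf_{n\to\infty}\ -\tfrac1n\log \mathsf P(K_{\rm A}\ne K_{\rm B})&\ge E,\\
\liminf_{n\to\infty}\ -\tfrac1n\log I(K_{\rm A};\mathbf Z,\Phi)&\ge F.
\end{aligned}\tag{1}
$$

The *capacity-reliability-secrecy region* $\mathcal R$ is the closure of the set of triples achieved by some sequence of codes.

The region $\mathcal R$ depends on the channel alone and places no bound on $R_M$ or $R_\Phi$.

## III. Error Exponent Theorem

### A. Basic Definitions

For an input law $p(s)$ and rates $R_{\rm SK},R_\Phi,R_M\ge0$, put

$$
\tilde E^{(1)}(\rho)\triangleq\rho R_\Phi-\log\sum_{s,y}p(s)\Big[\sum_x p(x,y|s)^{\frac1{1+\rho}}\Big]^{1+\rho},\tag{2}
$$

$$
\tilde E^{(2)}(\rho)\triangleq\rho(R_\Phi-R_M)-\log\sum_{s}\Big[\sum_{x,y}p(s)\,p(x,y|s)^{\frac1{1+\rho}}\Big]^{1+\rho},\tag{3}
$$

$$
\tilde E^{(3)}(\rho)\triangleq\rho(R_\Phi-R_M)-\log\sum_{y}\Big[\sum_{s,x}p(s)\,p(x,y|s)^{\frac1{1+\rho}}\Big]^{1+\rho},\tag{4}
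$$

$$
\tilde F(\alpha)\triangleq-\alpha(R_{\rm SK}+R_\Phi-R_M)-\log\sum_{s,x,z}p(s,x,z)\Big[\frac{p(x,z|s)}{p(z)}\Big]^{\alpha}.\tag{5}
$$

Let $E^{(j)}\triangleq\max_{0\le\rho\le1}\tilde E^{(j)}(\rho)$, $E_{\rm o}\triangleq\min_jE^{(j)}$ and $F_{\rm o}\triangleq\sup_{0<\alpha\le1}\tilde F(\alpha)$. Define

$$
\tilde{\mathcal R}(p(s),R_\Phi,R_M)\triangleq\{(R_{\rm SK},E,F)\in\mathbb R_+^3:\ E\le E_{\rm o},\ F\le F_{\rm o}\}.\tag{6}
$$

Formula (2) is the one obtained in [1, Sec. VII-B]; the display [1, Eq. (18)] has an extra index $s$ in its inner sum. Formula (3) is reproduced as printed. Our proof of the theorem uses only $E_{\rm o}\le E^{(3)}$, so the exact forms of (2) and (3) do not affect it.

### B. The Inner Bound

**Theorem 1** ([1, Theorem 4]). *For every memoryless channel $p(x,y,z|s)$ on finite alphabets,*

$$
\bigcup_{p(s),R_\Phi,R_M}\tilde{\mathcal R}(p(s),R_\Phi,R_M)\subseteq\mathcal R.\tag{7}
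$$

We deduce it from the following finite-length statement, which is proved in Section V.

**Proposition 2** (Padded codes). *Fix $p(s)$, and suppose that $R_\Phi\ge\log|\mathcal X|$ and $R_M\ge R_{\rm SK}$. For every $n$ there is a $(2^{nR_M},2^{nR_\Phi},n)$ code with a deterministic encoder such that $K_{\rm A}$ is uniform on $[1:2^{nR_{\rm SK}}]$ and*

$$
\mathsf P(K_{\rm A}\ne K_{\rm B})\le6\cdot2^{-n\tilde E^{(3)}(\rho)}\quad\text{for all }\rho\in[0,1],\tag{8}
$$

$$
I(K_{\rm A};\mathbf Z,\Phi)\le12\,c(\alpha)\,2^{-n\tilde F(\alpha)}\quad\text{for all }\alpha\in(0,1].\tag{9}
$$

*Proof of Theorem 1.* Let $(R_{\rm SK},E,F)\in\tilde{\mathcal R}(p(s),R_\Phi,R_M)$. Add $\max\{\log|\mathcal X|,R_{\rm SK}\}$ to both $R_\Phi$ and $R_M$. The functions (4) and (5) are unchanged, and Proposition 2 now applies. Its codes achieve $(R_{\rm SK},E^{(3)},F_{\rm o})$. Since $E\le E_{\rm o}\le E^{(3)}$ and $F\le F_{\rm o}$, they also achieve $(R_{\rm SK},E,F)$. ∎

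### C. Exponents at Prescribed Rates

Suppose now that $R_\Phi$ and $R_M$ may not be raised. Some change to (6) is then unavoidable. That set contains $(R_{\rm SK},0,0)$ for every $R_{\rm SK}$, whereas no code with the given rates has key rate above $R_M+\log|\mathcal X|$. Section IV exhibits an obstruction with $F_{\rm o}>0$.

To state what remains true, introduce the resolvability exponent of Eve's channel,

$$
G\triangleq\sup_{0<\beta\le1}\tilde G(\beta),\qquad\tilde G(\beta)\triangleq\beta R_M-\log\sum_{s,z}p(s,z)\Big[\frac{p(z|s)}{p(z)}\Big]^\beta.\tag{10}
$$

**Proposition 3** (Prescribed rates). *Fix $p(s)$ and rates for which $F_{\rm o}>0$. There are $(2^{nR_M},2^{nR_\Phi},n)$ codes with deterministic encoders that achieve $(R_{\rm SK},E_{\rm o},F_*)$, where*

$$
F_*\triangleq\max\big\{\min\{F_{\rm o},G\},\ F_{\rm o}/2\big\}.\tag{11}
$$

*If $R_{\rm SK}+R_\Phi\ge\log|\mathcal X|$, then $F_*=F_{\rm o}$.*

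In particular, whenever $E_{\rm o}$ and $F_{\rm o}$ are both positive, error and leakage decay exponentially at the prescribed rates. The strong achievability results of [1] for rate-limited discussion therefore remain valid.

### D. Connections to Previous Results

Regard $\mathcal X$ as a cyclic group. Consider the wiretap channel with input $(s,u)\in\mathcal S\times\mathcal X$ that gives $(Y,u+X)$ to Bob and $(Z,u+X)$ to Eve. Take $S\sim p(s)$ and an independent uniform $U$, and set $R_\Phi=\log|\mathcal X|$.

Substitution shows that $E^{(3)}$ is Gallager's random coding exponent for this channel at rate $R_M$. Likewise, $F_{\rm o}$ is Hayashi's secrecy exponent [5, Theorem 3] at randomization rate $R_M-R_{\rm SK}$. This explains the construction in Section V, although the proof there does not rely on either result.

## IV. An Example

Let $S$ be uniform on $\{0,1\}$. Independently of the input, let $X$ equal $0$ with probability $1/8$ and each of $1,\dots,49$ with probability $1/56$. Put

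$$
Y=(S,X),\qquad Z=S\oplus\mathbf 1\{X=0\}.
$$

Take $R_M=0$ and $R_{\rm SK}=R_\Phi=1/4$.

**Proposition 4.** *For this channel and these rates, $F_{\rm o}\ge7/2$. If $(2^{nR_M},2^{nR_\Phi},n)$ codes with deterministic encoders achieve $(R_{\rm SK},E,F)$, then $F\le3$.*

*Proof.* Here $p(z)=1/2$, so at $\alpha=1$ the sum in (5) is

$$
2\sum_xp(x)^2=2\Big(\frac1{64}+\frac{49}{56^2}\Big)=\frac1{16}.
$$

Hence $\tilde F(1)=4-\frac12=\frac72$.

With one message and a deterministic encoder, the input is a fixed word and $K_{\rm A}$ is a function of $\mathbf X$. Let $k_0$ be its value at $\mathbf X=\mathbf 0$, and let $\pi_n=\mathsf P(K_{\rm A}=k_0)$. Since $H(K_{\rm A})\le1+(1-\pi_n)\,n\log50$, the rate condition in (1) gives $\liminf_n(1-\pi_n)>0$.

With probability $8^{-n}$, Eve receives the bitwise complement of the input, and she then knows that $K_{\rm A}=k_0$. Keeping only this term of $I(K_{\rm A};\mathbf Z)=\sum_{\mathbf z}P_{\mathcal C}(\mathbf z)D(P_{K_{\rm A}|\mathbf z}\|P_{K_{\rm A}})$ gives

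$$
I(K_{\rm A};\mathbf Z,\Phi)\ge I(K_{\rm A};\mathbf Z)\ge8^{-n}\log\frac1{\pi_n}\ge8^{-n}(1-\pi_n).
$$

Thus $F\le3$. ∎

The discrepancy arises in [1, Sec. VII-C]. There, the law of $\mathbf Z$ and the posterior of $(M,\mathbf X)$ given $\mathbf Z$ are taken outside the expectation over codebooks, although both depend on the codebook. Theorem 1 is unaffected, because it permits larger rates. We do not settle whether randomized encoders always attain $(E_{\rm o},F_{\rm o})$ at prescribed rates when $F_{\rm o}>0$.

## V. Proof of Proposition 2

### A. Definitions and Coding Scheme

Let $N_M=2^{\lceil nR_M\rceil}$, $N_\Phi=2^{\lceil nR_\Phi\rceil}$ and $N_K=2^{\lceil nR_{\rm SK}\rceil}$. Then

$$
\frac{N_M}{N_\Phi}\le2\cdot2^{n(R_M-R_\Phi)},\qquad\frac{N_KN_\Phi}{N_M}\le4\cdot2^{n(R_{\rm SK}+R_\Phi-R_M)}.\tag{12}
$$

Identify the public alphabet with $\mathbb Z_{N_\Phi}$. As $N_\Phi\ge|\mathcal X|^n$, we may regard $\mathcal X^n$ as a subset of this group, and we give the remaining elements channel probability zero. As $N_K$ divides $N_M$, we may split the messages into $N_K$ classes of equal size. Let $k(m)$ be the class of $m$.

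**Code.** For each message $m$, draw a word $\mathbf S_m\sim p(\mathbf s)$ and a uniform pad $U_m\in\mathbb Z_{N_\Phi}$, all independently. The resulting code $\mathcal C$ is known to everyone. The input is $\mathbf S=\mathbf S_M$, and

$$
\Phi=U_M+\mathbf X,\qquad K_{\rm A}=k(M),\qquad K_{\rm B}=k(\hat M),\tag{13}
$$

where $\hat M$ is a message maximizing the likelihood $p(\Phi-U_m,\mathbf Y|\mathbf S_m)$. For every code, $K_{\rm A}$ is uniform.

**Averaging identity.** Below, $\mathsf P$ and $\mathsf E$ include the choice of code, so $(\mathbf S,\mathbf X,\mathbf Y,\mathbf Z)$ has the product law $p$. Let $T=(M,\mathbf S,\mathbf X,\mathbf Y,\mathbf Z,\Phi)$. Given $T$, each pair $(\mathbf S_m,U_m)$ with $m\ne M$ keeps its original law. In particular, $\Phi-U_m$ is uniform and independent of $\mathbf S_m$. So for any function $w$, which may depend on $T$,

$$
\mathsf E\big[w(\mathbf S_m,\Phi-U_m)\,\big|\,T\big]=\frac1{N_\Phi}\sum_{\mathbf s,\mathbf x}p(\mathbf s)\,w(\mathbf s,\mathbf x),\qquad m\ne M.\tag{14}
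$$

### B. The Reliability Exponent

Fix $\rho\in[0,1]$, and put $t=1/(1+\rho)$ and $g(\mathbf y)=\sum_{\mathbf s,\mathbf x}p(\mathbf s)p(\mathbf x,\mathbf y|\mathbf s)^t$. The keys can differ only if

$$
\sum_{m\ne M}p(\Phi-U_m,\mathbf Y|\mathbf S_m)^t\ge p(\mathbf X,\mathbf Y|\mathbf S)^t.
$$

By (14), the left side has conditional mean at most $N_Mg(\mathbf Y)/N_\Phi$. Markov's inequality and $\min\{1,v\}\le v^\rho$ give

$$
\mathsf P(K_{\rm A}\ne K_{\rm B}\,|\,T)\le\Big[\frac{N_M}{N_\Phi}\,\frac{g(\mathbf Y)}{p(\mathbf X,\mathbf Y|\mathbf S)^t}\Big]^\rho.\tag{15}
$$

Average against $p(\mathbf s)p(\mathbf x,\mathbf y|\mathbf s)$ and use $1-\rho t=t$ to obtain

$$
\mathsf P(K_{\rm A}\ne K_{\rm B})\le\Big(\frac{N_M}{N_\Phi}\Big)^\rho\sum_{\mathbf y}g(\mathbf y)^{1+\rho}\le2\cdot2^{-n\tilde E^{(3)}(\rho)}.\tag{16}
$$

The last step uses (12) and the factorization of $g$ over the $n$ letters.

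### C. The Secrecy Exponent

Fix $\alpha\in(0,1]$. For $v\ge0$ we have $(1+v)^\alpha\le1+v^\alpha\le e^{v^\alpha}$, and hence

$$
\log(1+v)\le c(\alpha)\,v^\alpha.\tag{17}
$$

By (12) and factorization over letters, the random variable

$$
V\triangleq\frac{N_KN_\Phi}{N_M}\,\frac{p(\mathbf X,\mathbf Z|\mathbf S)}{p(\mathbf Z)}\quad\text{satisfies}\quad\mathsf E V^\alpha\le4\cdot2^{-n\tilde F(\alpha)}.\tag{18}
$$

For a fixed code,

$$
P_{\mathcal C}(\mathbf z,\phi\,|\,k)=\frac{N_K}{N_M}\sum_{m:\,k(m)=k}p(\phi-U_m,\mathbf z|\mathbf S_m).
$$

Its leakage $I_{\mathcal C}=I(K_{\rm A};\mathbf Z,\Phi)$ is the mean of $\log[P_{\mathcal C}(\mathbf Z,\Phi|K_{\rm A})/P_{\mathcal C}(\mathbf Z,\Phi)]$. Replacing the law in the denominator by $p(\mathbf z)/N_\Phi$ adds a relative entropy, which is nonnegative. Therefore

$$
\mathsf E I_{\mathcal C}\le\mathsf E\log\Big[\frac{N_KN_\Phi}{N_M\,p(\mathbf Z)}\sum_{m:\,k(m)=K_{\rm A}}p(\Phi-U_m,\mathbf Z|\mathbf S_m)\Big].\tag{19}
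$$

The term $m=M$ contributes $V$ to the bracket. By (14), each of the other $N_M/N_K-1$ summands has conditional mean $p(\mathbf Z)/N_\Phi$. The bracket thus has conditional mean at most $1+V$ given $T$. Jensen's inequality, (17) and (18) yield

$$
\mathsf E I_{\mathcal C}\le\mathsf E\log(1+V)\le4\,c(\alpha)\,2^{-n\tilde F(\alpha)}.\tag{20}
$$

*Selecting one code.* By Markov's inequality, a code's error probability exceeds three times its ensemble mean with probability at most $1/3$. The same holds for its leakage. Some code avoids both events. By (16) and (20), it satisfies (8) and (9) for all $\rho$ and $\alpha$. This proves Proposition 2 and completes the proof of Theorem 1. ∎

## VI. Proof of Proposition 3

### A. Definitions and Coding Scheme

Here we use the ensemble and decoder of [1]. Keep $N_M,N_\Phi,N_K$, the words $\mathbf S_m$ and the variable $V$ from Section V. Give each pair $(m,\mathbf x)$ independent uniform labels $\phi(m,\mathbf x)$ and $k(m,\mathbf x)$, with $N_\Phi$ and $N_K$ values respectively. The labels of $(M,\mathbf X)$ are $\Phi$ and $K_{\rm A}$. Bob maximizes $p(\mathbf x,\mathbf Y|\mathbf S_m)$ over pairs with public label $\Phi$ and outputs the key label of the maximizer. Include $K_{\rm A}$ in $T$.

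Let $h$ be either $\phi$ or $(\phi,k)$, and let $L$ be the size of its range. Call $(m,\mathbf x)\ne(M,\mathbf X)$ a *rival* if $h(m,\mathbf x)=h(M,\mathbf X)$. For $w\ge0$, let $\Sigma_=$ and $\Sigma_{\ne}$ be the sums of $w(\mathbf S_m,\mathbf x)$ over rivals with $m=M$ and with $m\ne M$, respectively. Given $T$ and all the words, each pair other than $(M,\mathbf X)$ is a rival with probability $1/L$. Hence

$$
\mathsf E[\Sigma_=|T]\le\frac1L\sum_{\mathbf x}w(\mathbf S,\mathbf x),\qquad\mathsf E[\Sigma_{\ne}|T]\le\frac{N_M}L\sum_{\mathbf s,\mathbf x}p(\mathbf s)w(\mathbf s,\mathbf x).\tag{21}
$$

### B. The Reliability Exponent

Take $h=\phi$ and $w=p(\mathbf x,\mathbf Y|\mathbf s)^t$ with $t=1/(1+\rho)$. An error requires a rival at least as likely as the true pair. For rivals with $m\ne M$, (21) bounds the probability of this event exactly as in (15) and (16). For rivals with $m=M$, the same two steps give the bound

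$$
N_\Phi^{-\rho}\sum_{\mathbf s,\mathbf y}p(\mathbf s)\Big[\sum_{\mathbf x}p(\mathbf x,\mathbf y|\mathbf s)^t\Big]^{1+\rho}\le2^{-n\tilde E^{(1)}(\rho)}.
$$

Optimizing $\rho$ separately for the two events shows that the mean error probability is at most $3\cdot2^{-nE_{\rm o}}$.

### C. The Secrecy Exponent

Take $h=(\phi,k)$, $L=N_\Phi N_K$ and $w=p(\mathbf x,\mathbf Z|\mathbf s)$. For a fixed code, the chain rule and $H(\Phi|\mathbf Z)\le\log N_\Phi$ give

$$
\Delta_{\mathcal C}\triangleq\log L-H(K_{\rm A},\Phi|\mathbf Z)\ge I(K_{\rm A};\mathbf Z,\Phi)+\big[\log N_K-H(K_{\rm A})\big].\tag{22}
$$

Both terms on the right are nonnegative. Also, $N_MP_{\mathcal C}(K_{\rm A},\Phi,\mathbf Z)=p(\mathbf X,\mathbf Z|\mathbf S)+\Sigma_=+\Sigma_{\ne}$. As in (19), for any law $q$ on $\mathcal Z^n$, possibly depending on the code,

$$
\mathsf E\Delta_{\mathcal C}\le\mathsf E\log\frac{L\,[\,p(\mathbf X,\mathbf Z|\mathbf S)+\Sigma_=+\Sigma_{\ne}]}{N_M\,q(\mathbf Z)}.\tag{23}
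$$

First choose $q(\mathbf z)=p(\mathbf z)$, and put $W=p(\mathbf Z|\mathbf S)/(N_Mp(\mathbf Z))$. By (21), the ratio in (23) has conditional mean at most $1+V+W\le(1+V)(1+W)$ given $T$. Jensen's inequality, (17) and (18) give, for all $\alpha,\beta\in(0,1]$,

$$
\mathsf E\Delta_{\mathcal C}\le4\,c(\alpha)\,2^{-n\tilde F(\alpha)}+c(\beta)\,2^{-n\tilde G(\beta)}.\tag{24}
$$

Next choose $q(\mathbf z)=P_{\mathcal C}(\mathbf z)=N_M^{-1}\sum_mp(\mathbf z|\mathbf S_m)$, which does not depend on the labels. Put $Q=p(\mathbf Z)/q(\mathbf Z)$. Then $\mathsf EQ\le1$, and so $\mathsf EQ^\alpha\le1$. Given $T$ and all the words, $\Sigma_=+\Sigma_{\ne}$ has mean at most $N_Mq(\mathbf Z)/L$. The ratio in (23) therefore has conditional mean at most $1+VQ$. Jensen's inequality, (17) and the Cauchy–Schwarz inequality give

$$
\mathsf E\Delta_{\mathcal C}\le c(\alpha/2)\,\mathsf E\big[(VQ)^{\alpha/2}\big]\le c(\alpha/2)\sqrt{\mathsf EV^\alpha}\le2\,c(\alpha/2)\,2^{-n\tilde F(\alpha)/2}.\tag{25}
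$$

By (24) and (25), $\mathsf E\Delta_{\mathcal C}$ decays with exponent at least $F_*>0$. Select a code as in Section V, with $\Delta_{\mathcal C}$ in place of $I_{\mathcal C}$. Then (22) gives both the secrecy condition and the key rate condition in (1).

Finally, convexity gives $\sum_xp(x|s,z)^{1+\alpha}\ge|\mathcal X|^{-\alpha}$. Summing over $x$ in (5), we obtain

$$
\tilde F(\alpha)\le\tilde G(\alpha)-\alpha\,(R_{\rm SK}+R_\Phi-\log|\mathcal X|).
$$

If $R_{\rm SK}+R_\Phi\ge\log|\mathcal X|$, it follows that $F_{\rm o}\le G$, and so $F_*=F_{\rm o}$. ∎

## References

[1] T.-H. Chou, V. Y. F. Tan, and S. C. Draper, "The sender-excited secret key agreement model: Capacity, reliability, and secrecy exponents," *IEEE Trans. Inform. Theory*, vol. 61, no. 1, pp. 609–627, 2015. arXiv:1107.4148.

[2] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inform. Theory*, vol. 39, no. 3, pp. 733–742, 1993.

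[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inform. Theory*, vol. 39, no. 4, pp. 1121–1132, 1993.

[4] T.-H. Chou, S. C. Draper, and A. M. Sayeed, "Key generation using external source excitation: Capacity, reliability, and secrecy exponent," *IEEE Trans. Inform. Theory*, vol. 58, no. 4, pp. 2455–2474, 2012.

[5] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inform. Theory*, vol. 57, no. 6, pp. 3989–4001, 2011. arXiv:0904.0308.

[6] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[7] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. 13th Canadian Workshop on Information Theory*, pp. 76–81, 2013. arXiv:1302.0215.

[8] T. S. Han, H. Endo, and M. Sasaki, "Reliability and secrecy functions of the wiretap channel under cost constraint," *IEEE Trans. Inform. Theory*, vol. 60, no. 11, pp. 6819–6843, 2014.

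[9] M. Hayashi and R. Matsumoto, "Secure multiplex coding with dependent and non-uniform multiple messages," arXiv:1202.1332.

[10] M. Bastani Parizi and E. Telatar, "On the secrecy exponent of the wire-tap channel," arXiv:1501.06287, 2015.
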